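# Interactive Privacy for Subsample Queries: How Far the Median Mechanism Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the median mechanism of Roth and Roughgarden can be taken beyond predicate queries. A *subsample query* asks for the expected output of an arbitrary $[0,1]$-valued procedure on a random subsample of the database of expected size $r$. Known techniques answer $k$ such queries online, with approximate differential privacy and constant accuracy, from about $r^{3/2}\sqrt{\log|X|}\log k$ records over a domain $X$. We construct an example showing that the factor $r^{3/2}$ is unavoidable for mechanisms built like the median mechanism, which answer easy queries from the public history and hard queries with independent Laplace noise.

We then give a mechanism of a different kind. For every constant $c>0$, and constant privacy and accuracy parameters, it needs only $r(\sqrt{\log|X|}\log k+r^c)$ records, up to factors polylogarithmic in the database size and the inverse failure probabilities. It is accurate with respect to the database, for all databases and adaptively chosen queries. It is not computationally efficient. A reduction from predicate queries shows that the first term is necessary, up to lower-order factors, when $k$ lies roughly between $\log|X|$ and $|X|$. The optimal exponent of $r$ is therefore $1$.

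## 1 Introduction

An analyst of sensitive data rarely wants only counts. She wants to run a test, fit a model, or estimate the error of a learning algorithm, and to choose each analysis after seeing the last. Differential privacy [DMNS06] limits what the answers may reveal about any one person. How much data does it take to support a very long sequence of such analyses?

More precisely, consider a database of $n$ records from a finite domain $X$, and $k$ queries that arrive online. For *predicate queries*, which ask what fraction of the records have some property, the answer is known. Roth and Roughgarden's median mechanism [RR10] showed that $n$ need only be polylogarithmic in $k$ and $|X|$. It guesses each answer from the public history and spends privacy only on the few "hard" queries where the guess is wrong. Hardt and Rothblum [HR10] refined this design to reach error $\epsilon$ with $n\approx\sqrt{\log|X|}\log k/\epsilon^2$, which is optimal [BUV14, LT24].

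The median mechanism uses little about predicate queries. It needs their answers to have low sensitivity and to be determined by a small random sample. A much larger class has both properties. Take any procedure with output in $[0,1]$, run it on a random subsample of about $r$ records, and ask for its expected output. We call this a *subsample query*; Blanc [Bla23] studies similar queries. Examples include bounded U-statistics, the rejection probability of a test, and the cross-validated error of a learner.

What does this generality cost? A subsample takes about $r\log|X|$ bits to describe, so one expects about that many hard queries. Each has sensitivity $r/n$. Advanced composition [DRV10] then leads to
$$n\approx r^{3/2}\sqrt{\log|X|}\,\log k .$$
Feldman and Steinke [FS17] prove this bound for i.i.d. data. They split the database into blocks, as in sample-and-aggregate [NRS07], and run the mechanism of [HR10] over $X^r$. To our knowledge, this is the best previous bound with logarithmic dependence on $k$. Other work treats a single black-box statistic or U-statistic [CLPS24, SS25, AAS26], or many queries with convex structure [Ull15].

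Is the extra factor $\sqrt r$ necessary? It is for mechanisms that follow the design of [RR10], but not in general.

### 1.1 Our Results

Call a mechanism *direct* if it answers easy queries from the public history and hard queries with independent Laplace noise, classifying queries by the true answers so far. Section 5 gives the exact definition, which covers the mechanisms of [RR10, HR10]. We show that at constant privacy and accuracy, every direct mechanism for $r\log_2|X|$ subsample queries needs $n=\Omega(r^{3/2}\sqrt{\log|X|})$ records (Theorem 5.1).

Our main result is the *ladder mechanism*. For every constant $c>0$, it is $(\alpha,\tau)$-differentially private and answers $k$ adaptively chosen subsample queries within $\epsilon$, with probability $1-\delta$, provided
$$n\ \ge\ r\left(\frac{\sqrt{\ln|X|}\,\ln k}{\epsilon^2}+r^c\right)\left(\frac1\alpha\ln\frac n{\tau\delta}\right)^{C}.$$
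Here $C$ depends only on $c$ (Theorem 4.1). The first term is necessary up to lower-order factors, in the parameter range of the known lower bound for predicate queries (Theorem 5.3).

For example, let $\alpha$ and $\epsilon$ be constants, let $\tau$ and $\delta$ be inverse polynomial, and let $\log k$ and $\log|X|$ be $r^{o(1)}$. *Then $r^{1+o(1)}$ records suffice to answer privately any $k$ queries that each look at $r$ records.*

Accuracy is measured against the database. Feldman and Steinke also guarantee accuracy against an underlying population under adaptivity, and we do not improve that guarantee.

### 1.2 The Main Ideas

Write $\theta=r/n$. The mechanism rests on three observations.

First, although any record can have influence $\theta$ on a query, few records can. By Parseval's identity, the squared influences sum to $O(\theta)$. So if every record has a budget $b$ for squared influence, then $T$ hard queries exhaust only about $T\theta/b$ records. We stop using those records.

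Second, the resulting damage can be repaired. A subsample now lacks about $T\theta^2/b$ records, and a learner that starts from the damaged subsample need only learn the missing part. This takes about $(T\theta^2/b)\log|X|$ hard queries, which is at most $T/2$ once $\theta\lesssim\sqrt{b/\log|X|}$. These queries are answered by a less damaged copy of the database, which is repaired in the same way. After about $\log r$ levels, so few hard queries remain that the true database can answer them.

Third, the decision to stop using a record must itself be private. For nonlinear queries, the influence of one record depends on the others. If $x$ is influential only in the presence of $z$, then discarding $x$ reveals $z$. We therefore monitor all small *sets* of records. When a set runs out of budget, we delete its members only from those subsamples that contain the whole set. With suitably decreasing budgets, a record's own budget pays for its effect on all the other monitors.

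Several ingredients are borrowed. Testing with fresh randomness and charging the cost to hard queries comes from [RR10]; see also [DNRRV09, CL23]. Individual budgets appear in [FZ21, KMS21, TC26]. Down-weighting influential records of a single U-statistic appears in [CLPS24]. Our learner is a form of the fixed-share algorithm [HW98]. What is new is the ladder of learners and the private monitoring of influence that depends on other people's data.

## 2 Preliminaries

A database is a tuple $D\in X^n$, and two databases are *neighbors* if they differ at one index. Let $\Omega=(X\cup\{\bot\})^n$. For $S\subseteq[n]$, let $D|_S\in\Omega$ agree with $D$ on $S$ and equal $\bot$ elsewhere. A *$p$-random set* contains each index of $[n]$ independently with probability $p$. We write $S+x$ and $S-x$ for adding and removing an index. Throughout, $r$ is an integer with $2\le r\le n$, and $\theta=r/n$.

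**Definition 1.** A *subsample query* is a function $f:\Omega\to[0,1]$. Its value on $D$ is $\bar f(D)=\mathbb E f(D|_S)$, where $S$ is $\theta$-random.

This covers procedures $A:X^t\to[0,1]$ that take exactly $t$ records. Let $r=2t+\lceil8\ln(1/\epsilon)\rceil$. Let $f$ average $A$ over all $t$-tuples of distinct available records, and be $0$ if there are too few. By the Chernoff bound, $\bar f(D)$ is within $\epsilon$ of the U-statistic of $A$ on $D$.

An *analyst* chooses each of $k$ queries as a function of the earlier answers. We may take the analyst to be deterministic.

**Definition 2.** A mechanism is *$(\epsilon,\delta)$-useful* if, for every database and analyst, with probability at least $1-\delta$ it answers all $k$ queries to within $\epsilon$.

**Definition 3.** A mechanism is *$(\alpha,\tau)$-differentially private* if, for every analyst, all neighbors $D,D'$, and every set $E$ of transcripts, $\Pr_D[E]\le e^\alpha\Pr_{D'}[E]+\tau$.

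A *coin with log-odds $u$* lands 1 with probability $1/(1+e^{-u})$ and lands 0 otherwise. For a function $h$ on sets and $J\subseteq S$, define
$$\nabla_Jh(S)=\sum_{I\subseteq J}(-1)^{|I|}h(S\setminus I).$$
For $x\in S\setminus J$, this satisfies $\nabla_Jh(S)-\nabla_Jh(S-x)=\nabla_{J+x}h(S)$.

## 3 The Ladder Mechanism

Assume that $\alpha,\tau,\epsilon,\delta\in(0,\frac12]$, that $k,|X|\ge3$, and, without loss of generality, that $c\le\frac12$. Let $s=1+\lceil2/c\rceil$, and let $K$ be a sufficiently large constant depending on $s$. Set
$$L=\lceil\log_2r\rceil,\quad \eta=\frac{\epsilon}{2L+2},\quad \beta=\ln\big(n^4(|X|+1)\big),\quad T_\ell=2^{L-\ell}\Big\lceil\frac{8\beta}{\eta^2}\Big\rceil,\quad T=T_0;$$
$$\lambda=\frac2\alpha\ln\frac{10}\tau,\qquad \Lambda_1=\ln\frac{4kn^4}\delta,\qquad \Lambda_2=\ln\frac{16n^{s+3}}{\tau\delta};$$
$$\gamma=\frac1{KL\Lambda_2^2\lambda^2},\qquad b_1=\frac{\eta^2}{KL\Lambda_1^2\lambda^2},\qquad b_i=\gamma^{2^{i-1}-1}\,b_1\quad(i\le s);$$
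$$Q=b_1/b_s,\qquad w=Q/\gamma,\qquad p=\gamma/Q^2,\qquad q=\theta/p.$$
Write $\bar p=p/(1-p)$ and $\bar q=q/(1-q)$. The budgets $b_i$ are chosen so that
$$b_{i+1}/b_i^2=\gamma/b_1.\tag{1}$$

**Levels.** For a family $\mathcal H$ of nonempty *forbidden* sets, define the *cleaning* of $U\subseteq[n]$ by
$$\mathrm{cl}_{\mathcal H}(U)=U\setminus\bigcup\{I\in\mathcal H: I\subseteq U\}.$$
There are levels $0,\dots,L+1$, and level $\ell$ has a family $\mathcal H_\ell$. The family $\mathcal H_0$ consists of all singletons, and $\mathcal H_{L+1}$ is empty. The families of the *inner* levels $1,\dots,L$ start empty and grow.

Let $U$ be $p$-random and $V$ be $q$-random, independently, so that $U\cap V$ is $\theta$-random. The *sample* and the *deficit* of level $\ell$ are
$$R_\ell=\mathrm{cl}_{\mathcal H_\ell}(U)\cap V,\qquad \rho_\ell=\mathbb E\,|(U\cap V)\setminus R_\ell|.$$
The mechanism never draws $U$ or $V$. It computes expectations over them exactly.

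**Learners.** For $0\le\ell\le L$, *link* $\ell$ joins levels $\ell$ and $\ell+1$. It keeps a list $(g^1,\sigma^1),\dots,(g^t,\sigma^t)$ of functions $\Omega\to[0,1]$ with signs, initially empty.

Given $\omega\in\Omega$, consider the Markov chain $\omega_0=\omega,\omega_1,\omega_2,\dots$ in which each step independently resamples each coordinate, with probability $n^{-4}$, uniformly from $X\cup\{\bot\}$. Let
$$W_t=\exp\Big(\eta\sum_{j\le t}\sigma^jg^j(\omega_j)\Big),\qquad Z_t(\omega)=\mathbb E\,W_t .$$
The link's *prediction* for a function $g$ is the function
$$\hat g(\omega)=\mathbb E[W_t\,g(\omega_{t+1})]/Z_t(\omega).$$

**Meters.** Each inner level keeps a *meter* $m_I$, initially $0$, for every $I\subseteq[n]$ with $1\le|I|\le s$. Given $g:\Omega\to[0,1]$, put $h(S)=\mathbb E_V\,g(D|_{S\cap V})$ and
$$\mathrm{Inf}_I(S)=\sum_{J:\ I\subseteq J\subseteq S,\ |J|\le s}w^{|J|-1}\big(\nabla_Jh(S)\big)^2 .$$
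To *charge* level $\ell$ with $g$ is to add $\mathbb E_U\,\mathrm{Inf}_I(\mathrm{cl}_{\mathcal H_\ell}(U))$ to each of its meters $m_I$. We write $m_x$ and $\mathrm{Inf}_x$ when $I=\{x\}$.

---

**Figure 1: The Ladder Mechanism.** For each query $f$:

1. Set $g_{L+1}=f$. For $\ell=L,\dots,0$, let $g_\ell$ be the prediction of link $\ell$ for $g_{\ell+1}$. Let $y_\ell=\mathbb E\,g_\ell(D|_{R_\ell})$ for every level $\ell$.
2. For each link $\ell$ and sign $\sigma\in\{\pm1\}$ in turn, flip a *test coin* with log-odds $\Lambda_1\big(2\sigma(y_{\ell+1}-y_\ell)/\eta-3\big)$, stopping at the first that lands 1. If none does, answer $y_0$ and move to the next query.
3. Otherwise *update* the link $\ell$ whose coin landed 1:
   - (a) Charge each inner level $j\in\{\ell,\ell+1\}$ with $g_j$.
   - (b) Append $(g_{\ell+1},\sigma)$ to the link's list. If the list now has $T_\ell$ entries, halt and report failure.
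   - (c) For each level $j$ just charged and each of its meters $m_I$ with $I\notin\mathcal H_j$, flip a *monitor coin* with log-odds $2\Lambda_2(m_I/b_{|I|}-1)$. If it lands 1, add $I$ to $\mathcal H_j$.
   - (d) Return to Step 1 with the same query.

---

The top of the ladder is the truth, since $y_{L+1}=\bar f(D)$. The bottom is $y_0=g_0(\bot^n)$, which depends only on the queries and the test coins. It plays the role of the median in [RR10]. Step 2 checks that adjacent levels agree, and Step 3(b) corrects the lower one when they do not. Step 3(c) forbids the sets that have used up their budgets. Only the answers and a report of failure are released.

## 4 Analysis of the Ladder Mechanism

**Theorem 4.1.** *For every $c>0$ there is a constant $C$ such that the following holds. Let $\alpha,\tau,\epsilon,\delta\in(0,\frac12]$, let $k,|X|\ge3$, and let $\Gamma=\frac1\alpha\ln\frac n{\tau\delta}$. If*
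$$n\ \ge\ r\,\Gamma^{C}\left(\frac{\sqrt{\ln|X|}\,\ln k}{\epsilon^2}+r^c\right),\tag{2}$$
*then the ladder mechanism is $(\epsilon,\delta)$-useful and $(\alpha,\tau)$-differentially private for $k$ adaptively chosen subsample queries.*

Sections 4.1 and 4.2 prove the two guarantees. We use (2) only through the next lemma.

**Lemma 4.2.** *If $C$ is large enough in terms of $s$ and $K$, then*
$$q^2\le\gamma b_s\eta^2/\beta,\qquad 2wq\le T^{-1/(s-1)},\qquad 2T\le n^3.\tag{3}$$

*Proof.* Since $\Gamma>4$, each of $L,\lambda,\Lambda_2,1/\gamma,Q,w,1/p,\ \Lambda_1/\ln k$ and $\beta/\ln|X|$ is at most $\Gamma^{O(1)}$, with exponent depending only on $s$ and $K$. Recall that $1/q=pn/r$.

The first inequality asks that $1/q\ge\sqrt{\beta QKL/\gamma}\;\Lambda_1\lambda/\eta^2$. The right side is at most $\Gamma^{O(1)}\sqrt{\ln|X|}\ln k/\epsilon^2$.

For the second, $T\le18r\beta/\eta^2$ and $1/(s-1)\le c/2\le1/4$. Hence $T^{1/(s-1)}=O(r^c+\sqrt\beta/\eta)$.

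For the third, $T\le\Gamma^{O(1)}r\ln|X|/\epsilon^2\le r(n/r)^2\le n^2$. ∎

In particular, $\bar q\le2q$ and $w\bar q\le1$. From now on, constants in $O(\cdot)$ depend only on $s$, and not on $K$.

### 4.1 Utility of the Ladder Mechanism

**Theorem 4.3.** *Under (2), the ladder mechanism is $(\epsilon,\delta)$-useful.*

The proof has three parts. The coins behave as intended, the deficits stay small, and a link between levels with small deficits makes few updates.

Call a test coin *deviant* if it lands 1 although $\sigma(y_{\ell+1}-y_\ell)<\eta$, or lands 0 although $\sigma(y_{\ell+1}-y_\ell)>2\eta$. Call a monitor coin *deviant* if it lands 1 although $m_I<b_{|I|}/2$, or lands 0 although $m_I>3b_{|I|}/2$.

**Lemma 4.4.** *The probability that some test coin is deviant is at most $\delta/2$. For monitor coins it is at most $\tau\delta/8$.*

*Proof.* There are at most $\sum_\ell T_\ell\le n^3$ updates. So there are at most $2(L+1)(k+n^3)\le2kn^4$ test coins and at most $2n^{s+3}$ monitor coins. Given the past, these are deviant with probability at most $e^{-\Lambda_1}$ and $e^{-\Lambda_2}$, respectively. ∎

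The next lemma says that few sets can be influential. It is standard biased Fourier analysis [OD14].

**Lemma 4.5.** *For every $g$, $S$ and $I$,*
$$\mathrm{Inf}_I(S)\le q^2,\qquad\sum_I\mathrm{Inf}_I(S)\le2^s\bar q,\qquad\sum_{J\subseteq S,\,|J|=s+1}(\nabla_Jh(S))^2\le\bar q^{\,s+1}.$$

*Proof.* Expand $G(V)=g(D|_{S\cap V})$ in the orthonormal basis
$$\chi_J(V)=\prod_{x\in J}\frac{\mathbf 1[x\in V]-q}{\sqrt{q(1-q)}},\qquad J\subseteq S .$$
Then $h(S\setminus I)=\mathbb E\,G(V\setminus I)=\sum_{J\subseteq I}\hat G(J)(-\sqrt{\bar q})^{|J|}$. Möbius inversion gives $\nabla_Jh(S)=\bar q^{\,|J|/2}\hat G(J)$.

Parseval's identity gives $\sum_J\hat G(J)^2\le1$, which proves the third bound. Since $w\bar q\le1$, the term of $J$ in $\mathrm{Inf}_I(S)$ is at most $\bar q\,\hat G(J)^2$. Each $J$ occurs for at most $2^s$ sets $I$, which proves the second bound. Finally, for $x\in I$, the sum $\sum_{J\ni x}\hat G(J)^2$ is the expected variance of $G$ in coordinate $x$. This is at most $q(1-q)$, which proves the first bound. ∎

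**Lemma 4.6.** *Until a deviant monitor coin lands, every inner level $\ell$ has the following properties.*

- *(a) Every $I$ has $m_I\le2b_{|I|}$, and every $I\in\mathcal H_\ell$ has $m_I\ge b_{|I|}/2$.*
- *(b) Every index $x$ has $\sum_{I\ni x}m_I\le2^{s+1}b_1$, and lies in $O(Q)$ forbidden sets.*
- *(c) $\rho_\ell\le2^{L-\ell}$.*

*Proof.* (a) A cleaned set contains no forbidden set, so the meter of a forbidden set stops growing. The meter of any other set is at most $3b_{|I|}/2$ before a charge, and the charge adds at most $q^2\le b_s/2$. The lower bound holds because the coin that forbade $I$ was not deviant.

(b) We have $\sum_{I\ni x}\mathrm{Inf}_I\le2^s\,\mathrm{Inf}_x$ pointwise, and $m_x\le2b_1$. Each forbidden set contributes at least $b_s/2=b_1/(2Q)$ to the sum.

(c) The level is charged at most $T_{\ell-1}+T_\ell=3T_\ell$ times. By Lemma 4.5 and (a), $|\mathcal H_\ell|=O(qT_\ell/b_s)$. Each forbidden set removes at most $s$ indices from $U$, and each of them lies in $V$ with probability $q$. By (3),
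$$\rho_\ell=O(q^2T_\ell/b_s)=O(\gamma\,2^{L-\ell}).$$
This is at most $2^{L-\ell}$ because $\gamma\le1/K$. ∎

The bound in (c) also holds at the two ends, since $\rho_0=r\le2^L$ and $\rho_{L+1}=0$.

**Lemma 4.7.** *Suppose that link $\ell$ has made $t$ updates, each with $\sigma(y_{\ell+1}-y_\ell)\ge\eta$. Then $t\le\frac2{\eta^2}(1+2\beta\rho_\ell+\beta\rho_{\ell+1})$, where the deficits are taken at the last of these updates.*

*Proof.* Let $d$ be Hamming distance on $\Omega$. In one step of the chain, a coordinate moves to any given symbol with probability at least $e^{-\beta}$. This has two consequences. Each $\ln Z_j$ is $\beta$-Lipschitz with respect to $d$. Also, a step from $\omega$ to $\omega'$ has probability at least $(1-n^{-4})^ne^{-\beta d(\omega,\omega')}$.

Fix the run of the mechanism, and fix $U$ and $V$. Let $A^j=D|_{R_\ell}$ and $B^j=D|_{R_{\ell+1}}$ at the time of the link's $j$th update. Both sequences start inside $D|_{U\cap V}$ and only lose records. Let $a$ and $a'$ be the numbers of records of $D|_{U\cap V}$ missing from $A^t$ and $B^t$.

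Let $\hat g^j$ be the prediction for $g^j$ just before the $j$th update. Hoeffding's lemma gives
$$\ln Z_j(A^j)-\ln Z_{j-1}(A^j)\le\eta\sigma^j\hat g^j(A^j)+\eta^2/8 .$$
Sum over $j$, and use $Z_0=1$ and the Lipschitz property:
$$\ln Z_t(A^t)-\beta a\le\eta\sum_j\sigma^j\hat g^j(A^j)+t\eta^2/8 .$$

To bound $Z_t(A^t)$ from below, keep only the path $A^t,B^1,\dots,B^t$ of the chain. Its total Hamming length is at most $a+a'$. Also $(1-n^{-4})^{nt}\ge\frac12$, because $t\le T\le n^3/2$. Hence
$$\ln Z_t(A^t)\ge\eta\sum_j\sigma^jg^j(B^j)-\beta(a+a')-1 .$$

Combine the last two displays and average over $U$ and $V$. The averages of $g^j(B^j)$ and $\hat g^j(A^j)$ are the values of $y_{\ell+1}$ and $y_\ell$ at the $j$th update. We obtain $t\eta^2\le t\eta^2/8+2\beta\rho_\ell+\beta\rho_{\ell+1}+1$. ∎

*Proof of Theorem 4.3.* With probability at least $1-\delta$, no coin is deviant. Then every answer satisfies $|y_0-\bar f(D)|\le2\eta(L+1)=\epsilon$. By Lemmas 4.6(c) and 4.7, link $\ell$ makes at most $7\cdot2^{L-\ell}\beta/\eta^2<T_\ell$ updates. So the mechanism does not halt. ∎

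### 4.2 Privacy of the Ladder Mechanism

**Theorem 4.8.** *Under (2), the ladder mechanism is $(\alpha,\tau)$-differentially private.*

Fix a database $D$, an analyst, and an index $z$. We compare the real run with a *reference run* whose transcript does not depend on record $z$.

A sequence of coin outcomes determines the queries, lists, forbidden families and meters. From it we also compute *reference values* $y'_\ell$ and $m'_I$, by the same formulas with $U-z$ in place of $U$. In the reference run, the log-odds are as follows.

- Test coins use the values $y'_\ell$.
- Monitor coins of sets $I\not\ni z$ use the values $m'_I$.
- Monitor coins of sets $I\ni z$ use the real log-odds.

Forbidden sets containing $z$ have no effect on $\mathrm{cl}_{\mathcal H}(U-z)$. So the coins of the first two kinds depend neither on record $z$ nor on the coins of the third kind. They determine the transcript. Hence the transcript of the reference run has the same distribution for $D$ and for every neighbor that differs from $D$ at $z$.

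Our first lemma shows that only coins that land 1 contribute to the privacy cost.

**Lemma 4.9.** *Let $P$ and $P'$ be distributions on the leaves of a finite binary tree, generated by coins with log-odds $u$ and $u'$ at each node. Let $\lambda\ge1$. Suppose that $|u-u'|\le1/(8\lambda)$ at every node, and that along every path the coins that land 1 have $\sum(u-u')^2\le1/(64\lambda^2)$. Then, for every $a\ge0$ and every set $E$ of leaves,*
$$P(E)\le e^aP'(E)+e^{1/16-\lambda a}.$$

*Proof.* Fix a node. Let $\Delta=u-u'$ and $v=\lambda\Delta$, and let $\pi$ be the probability of 1 under $P$. The likelihood ratio of outcome 0 is $1-\pi+\pi e^{-\Delta}$, and that of outcome 1 is $e^\Delta$ times as large.

Raise the likelihood ratio to the power $\lambda$, and multiply it by $e^{-4v^2}$ if the coin lands 1. The expectation of the result under $P$ is
$$(1-\pi+\pi e^{-\Delta})^\lambda\,(1-\pi+\pi e^{v-4v^2})\le\exp\Big(\pi\big[\lambda(e^{-\Delta}-1)+e^{v-4v^2}-1\big]\Big).$$
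Use $e^t\le1+t+t^2$ for $|t|\le1$, together with $|v|\le\frac18$. The bracket is at most $(-v+v^2)+(v-4v^2+\frac94v^2)\le0$.

So the product of these quantities along the path has expectation at most 1. Therefore $\mathbb E_P(P/P')^\lambda\le e^{1/16}$. By Markov's inequality, $P/P'>e^a$ with $P$-probability at most $e^{1/16-\lambda a}$. ∎

Next we bound the effect of removing $z$ before cleaning. This can restore other indices, but only those that share a forbidden set with $z$. For a real function $F$ on sets, let $S=\mathrm{cl}_{\mathcal H}(U)$ and
$$B_x(F)=\mathbb E\big[\mathbf 1[x\in S]\cdot|F(S)-F(S-x)|\big].$$

**Lemma 4.10.** *Let $N\subseteq[n]-z$ contain every other index that shares a member of $\mathcal H$ with $z$, and suppose $\bar p|N|\le\frac12$. Then*
$$\big|\mathbb EF(\mathrm{cl}_{\mathcal H}(U))-\mathbb EF(\mathrm{cl}_{\mathcal H}(U-z))\big|\le B_z(F)+2\bar p\sum_{x\in N}B_x(F).$$

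*Proof.* Only sets $U\ni z$ contribute. If $z\in\mathrm{cl}(U)$, then $\mathrm{cl}(U-z)=\mathrm{cl}(U)-z$. These sets contribute at most $B_z(F)$.

Otherwise $\mathrm{cl}(U-z)=\mathrm{cl}(U)\cup\{x_1,\dots,x_j\}$ for some $x_1<\dots<x_j$ in $N$. Let $U_i=(U-z)\setminus\{x_{i+1},\dots,x_j\}$. The removed indices lie in no forbidden subset of $U-z$, so $\mathrm{cl}(U_i)=\mathrm{cl}(U)\cup\{x_1,\dots,x_i\}$. Telescoping,
$$|F(\mathrm{cl}(U-z))-F(\mathrm{cl}(U))|\le\sum_{i\le j}|F(\mathrm{cl}(U_i))-F(\mathrm{cl}(U_i)-x_i)| .$$
A given pair $(U',x)$ arises as $(U_i,x_i)$ only if $x\in\mathrm{cl}(U')$ and $U$ is obtained from $U'$ by adding $z$ and a subset of $N$. It arises at most once for each $U$. The total probability of these sets $U$ is at most $\bar p(1+\bar p)^{|N|}\Pr[U']\le2\bar p\Pr[U']$. Summing over $(U',x)$ proves the lemma. ∎

From now on we stop both runs immediately after the first deviant monitor coin, with deviance judged by the real meters. Lemma 4.6 then applies to every state in which a coin is flipped, on every path of the stopped tree.

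The next lemma is the core of the proof. It shows that the meters of an index bound its effect on all the other meters.

**Lemma 4.11.** *Fix a path of the stopped tree, an inner level, and an index $x$. Let $M_{I,x}$ be the sum of $B_x(\mathrm{Inf}_I)$ over all charges to this level. Then*
$$\sum_{I\not\ni x}\Big(\frac{M_{I,x}}{b_{|I|}}\Big)^2=O(\gamma),\qquad\sum_{I\ni x}\Big(\frac{M_{I,x}}{b_{|I|}}\Big)^2=O(Q).$$

*Proof.* Meters are evaluated at the end of the path. If $x\in I$, then $\mathrm{Inf}_I(S-x)=0$, so $M_{I,x}=m_I$. By Lemma 4.6, the second sum is at most $2\sum_{I\ni x}m_I/b_s=O(Q)$.

Now let $x\notin I$ and $x\in S$. Consider two vectors indexed by the sets $J$ with $I\subseteq J\subseteq S-x$ and $|J|\le s$:
$$\mathbf a_J=w^{(|J|-1)/2}\,\nabla_Jh(S),\qquad \mathbf e_J=w^{(|J|-1)/2}\,\nabla_{J+x}h(S).$$
Then $\mathrm{Inf}_I(S)=\mathrm{Inf}_{I+x}(S)+\|\mathbf a\|^2$ and $\mathrm{Inf}_I(S-x)=\|\mathbf a-\mathbf e\|^2$. Here $\mathrm{Inf}_{I+x}$ and $m_{I+x}$ are zero if $|I|=s$. With $\psi_I(S)=\|\mathbf e\|^2$, we get
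$$|\mathrm{Inf}_I(S)-\mathrm{Inf}_I(S-x)|\le\mathrm{Inf}_{I+x}(S)+2\sqrt{\mathrm{Inf}_I(S)\,\psi_I(S)}+\psi_I(S).$$
Let $\Psi_I$ be the sum of $\mathbb E\big[\mathbf 1[x\in S]\,\psi_I(S)\big]$ over the charges. By Cauchy–Schwarz,
$$M_{I,x}\le m_{I+x}+2\sqrt{m_I\Psi_I}+\Psi_I.\tag{4}$$

For the first term of (4), let $|I|=i<s$. Lemma 4.6(a) and (1) give
$$(m_{I+x}/b_i)^2\le2b_{i+1}m_{I+x}/b_i^2=2\gamma\,m_{I+x}/b_1 .$$
By Lemma 4.6(b), these quantities sum to $O(\gamma)$.

For the other two terms we bound $\sum_I\Psi_I$. Each $J$ occurs in $\psi_I$ for at most $2^s$ sets $I$. If $|J|<s$, its term is $1/w$ times the term of $J+x$ in $\mathrm{Inf}_x$. The sets with $|J|=s$ are covered by Lemma 4.5. Thus
$$\sum_{I\not\ni x}\psi_I(S)\le2^s\big(\mathrm{Inf}_x(S)/w+w^{s-1}\bar q^{\,s+1}\big).$$
There are at most $2T$ charges, and $T(w\bar q)^{s-1}\le1$ by (3). So
$$\sum_{I\not\ni x}\Psi_I\le2^s\big(2b_1/w+2\bar q^{\,2}\big)=O(\gamma b_s).$$
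It follows that $\sum_Im_I\Psi_I/b_{|I|}^2\le2\sum_I\Psi_I/b_s=O(\gamma)$ and that $\sum_I(\Psi_I/b_{|I|})^2=O(\gamma^2)$. Together with (4), this proves the first bound. ∎

**Lemma 4.12.** *The stopped real and reference runs satisfy the hypotheses of Lemma 4.9.*

*Proof.* Fix a path and an inner level. Let $N$ be the set of other indices that share a forbidden set with $z$ at this level, just before the last coin of the path. By Lemma 4.6(b), $|N|=O(Q)$, so $\bar p|N|=O(\gamma/Q)\le\frac12$. Families only grow, so Lemma 4.10 applies with this $N$ throughout the path. Put $\mu_z=1$ and $\mu_x=2\bar p$ for $x\in N$. These weights sum to at most 2.

*Test coins.* At an inner level, $y_\ell=\mathbb E\,h(\mathrm{cl}_{\mathcal H_\ell}(U))$, with $h$ defined from $g_\ell$. Hence
$$|y_\ell-y'_\ell|\le\sum_x\mu_xB_x(h).$$
We have $|h(S)-h(S-x)|\le q$, so $B_x(h)\le pq=\theta$ and $|y_\ell-y'_\ell|\le2\theta$. Also $B_x(h)^2\le\mathbb E\,\mathrm{Inf}_x(S)$, which is the amount that a charge adds to $m_x$. Summing over the updates that charge this level, Cauchy–Schwarz gives
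$$\sum(y_\ell-y'_\ell)^2\le2\sum_x\mu_xm_x\le8b_1 .$$

At level 0 we have $y_0=y'_0$. At level $L+1$ we have $|y_{L+1}-y'_{L+1}|\le\theta$. This level takes part in at most $T_L$ updates, and $T_L\theta^2\le b_1$ by (3).

The log-odds of a test coin at link $\ell$ differ between the runs by at most
$$\frac{2\Lambda_1}\eta\big(|y_\ell-y'_\ell|+|y_{\ell+1}-y'_{\ell+1}|\big).$$
Since $\theta^2\le b_1$, every test coin has $(u-u')^2=O(\Lambda_1^2b_1/\eta^2)$. The sum over test coins that land 1 is $O(L\Lambda_1^2b_1/\eta^2)$. Both are $O(1/(K\lambda^2))$.

*Monitor coins.* Coins of sets containing $z$ have $u=u'$. For $I\not\ni z$, apply Lemma 4.10 to each charge. At every time,
$$|m_I-m'_I|\le\sum_x\mu_xM_{I,x}.$$
By Minkowski's inequality and Lemma 4.11,
$$\Bigg(\sum_{I\not\ni z}\Big(\sum_x\mu_x\frac{M_{I,x}}{b_{|I|}}\Big)^2\Bigg)^{1/2}\le O(\sqrt\gamma)+2\bar p|N|\cdot O(\sqrt Q)=O(\sqrt\gamma).$$
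Here the term $x=z$ uses only the first bound of Lemma 4.11.

Therefore the largest values of $(u-u')^2$, one for each meter at each level, sum to $O(L\Lambda_2^2\gamma)=O(1/(K\lambda^2))$. This bounds $(u-u')^2$ for every monitor coin. Each meter's coin lands 1 at most once, so it also bounds the sum over the monitor coins that land 1.

Taking $K$ large enough completes the proof. ∎

*Proof of Theorem 4.8.* Let $P$ and $P'$ be the real and reference distributions, and let $\tau'=\tau/8$. The hypotheses of Lemma 4.9 are symmetric, and $e^{1/16-\lambda\alpha/2}\le\tau'$. So every set $A$ of leaves of the stopped tree satisfies
$$P(A)\le e^{\alpha/2}P'(A)+\tau',\qquad P'(A)\le e^{\alpha/2}P(A)+\tau'.$$
By Lemma 4.4, the real run is stopped by a deviant coin with probability at most $\tau'$. The reference run is therefore stopped with probability at most $3\tau'$. Hence, for every set $E$ of transcripts of the unstopped runs,
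$$P(E)\le e^{\alpha/2}P'(E)+2\tau',\qquad P'(E)\le e^{\alpha/2}P(E)+4\tau'.$$

Let $D'$ differ from $D$ only at $z$. The value $P'(E)$ is the same for both databases. Applying the first inequality to $D$ and the second to $D'$ gives
$$\Pr\nolimits_D[E]\le e^\alpha\Pr\nolimits_{D'}[E]+(4e^{\alpha/2}+2)\tau'\le e^\alpha\Pr\nolimits_{D'}[E]+\tau.\qquad∎$$

Theorems 4.3 and 4.8 together prove Theorem 4.1.

## 5 Lower Bounds

### 5.1 Mechanisms of the Median Type

A mechanism is *direct* if it works as follows.

- For each query it releases a label, easy or hard. The label may depend on the database only through the true values of the queries so far, including the current one.
- It answers an easy query with a *guess*, which is a function of the queries so far and the earlier outputs.
- It answers a hard query with the true value plus fresh Laplace noise of a fixed scale $\sigma$.

The rules for labeling and guessing are otherwise arbitrary.

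**Theorem 5.1.** *Let $X=\{0,1\}^d$, $k\ge(r-1)d$, and $\alpha,\tau\le\frac12$. Every direct mechanism that is $(\alpha,\tau)$-differentially private and $(\frac1{20},\frac1{10})$-useful for $k$ subsample queries has*
$$n\ge r\sqrt{(r-1)d}\,/\,114 .$$

The example forces many hard queries and makes one record influential on all of them.

*Proof.* Let $M=(r-1)d$. Suppose that the bound fails, so that $\theta>114/\sqrt M$. In particular, $M>114^2$.

Take $r-1$ disjoint cells of $\lfloor n/r\rfloor$ indices each, none containing index $n$. Fill cell $j$ with copies of a uniformly random string $u_j\in\{0,1\}^d$. Let record $n$ be $(v,0,\dots,0)$ for a bit $v$, and set any remaining records to zero. For each cell $j$ and each $i\in[d]$, ask the query
$$f_{j,i}=\tfrac12\mathbf 1[\text{a sampled record of cell $j$ has $i$th bit 1}]+\tfrac12\mathbf 1[\text{record $n$ is sampled and has first bit 1}].$$
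Its value is $(\kappa u_{j,i}+\theta v)/2$, where $\kappa=1-(1-\theta)^{\lfloor n/r\rfloor}\ge1-e^{-1/2}>\frac13$.

Fix $v$. The bit $u_{j,i}$ is independent of everything that happens before $f_{j,i}$ is asked. The guess is accurate for at most one of its two values. So each guess is inaccurate with conditional probability at least $\frac12$. By the Chernoff bound, at least $M/4$ guesses are inaccurate with probability at least $0.99$.

If all answers are accurate, those queries must be labeled hard. Thus with probability at least $0.89$ there are at least $M/4$ hard queries. Usefulness of the first hard answer then gives $0.89\,e^{-1/(20\sigma)}\le0.1$, so $\sigma<1$.

Consider a test that knows the strings $u_j$. It rejects if there are fewer than $M/4$ hard queries. Otherwise it subtracts $\kappa u_{j,i}/2$ from each of the first $\lceil M/4\rceil$ hard answers, and accepts if their average exceeds $\theta/4$.

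This average is $\theta v/2$ plus an average of independent Laplace variables, which we may draw in advance. The noise has variance at most $8/M$. By Chebyshev's inequality, its magnitude reaches $\theta/4$ with probability at most $128/(M\theta^2)<0.01$.

So the test accepts with probability at least $0.88$ if $v=1$, and at most $0.01$ if $v=0$. For each choice of the strings $u_j$, the two databases are neighbors. Averaging the privacy guarantee over the strings gives $0.88\le0.01\,e^{1/2}+\frac12$, a contradiction. ∎

### 5.2 All Mechanisms

The general lower bound is a short reduction to the following result. The notation $\tilde\Omega$ hides factors polynomial in $\log d$, $\log\log k$ and $\log(1/\epsilon)$.

**Proposition 5.2** ([BUV14, Theorem 1.2]). *Let $\epsilon$ be sufficiently small, let $d\ge6\log_2(1/\epsilon)$, and let $d/\epsilon^2\le k\le2^d$. There are $k$ predicate queries over $\{0,1\}^d$ for which every $(1,o(1/m))$-differentially private, $(\epsilon,\frac13)$-useful mechanism on $m$ records has $m=\tilde\Omega(\sqrt d\log k/\epsilon^2)$.*

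**Theorem 5.3.** *For $\epsilon,d,k$ as in Proposition 5.2, every $(1,o(1/n))$-differentially private, $(\epsilon,\frac13)$-useful mechanism for $k$ subsample queries over $X=\{0,1\}^d$ has*
$$n=r\cdot\tilde\Omega\big(\sqrt{\log|X|}\,\log k/\epsilon^2\big).$$
*This holds even if the queries are known in advance.*

*Proof.* Let $m=\lceil n/r\rceil\le2n/r$. Given a database $D_0$ of $m$ records, pad it with fixed records to obtain a database $D$ of size $n$. For a predicate $\varphi$, let $f$ average $\varphi$ over the sampled records among the first $m$, and be $0$ if there are none.

By symmetry, $\bar f(D)=\kappa\,\varphi(D_0)$, where $\kappa=1-(1-\theta)^m>\frac12$. Dividing the answers by $\kappa$ gives a private, $(2\epsilon,\frac13)$-useful mechanism for predicate queries on $m$ records. Now apply Proposition 5.2 with accuracy $2\epsilon$. ∎

## 6 Conclusion

For a constant privacy parameter, and in the range of Theorem 5.3, subsample queries cost $r$ times as many records as predicate queries, up to an additive $r^{1+c}$ and polylogarithmic factors. Adaptivity does not change this. Mechanisms that add independent noise to the true answers of hard queries, in the direct form of Section 5.1, cannot reach this bound.

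Several questions remain. Our budgets decrease doubly exponentially with the size of a set, which causes both the term $r^c$ and the large exponent $C$. We do not know whether that term can be removed, or whether the dependence on $1/\alpha$ can be made linear. We also leave open the case of pure differential privacy, and efficient implementations for natural classes of procedures.

## References

[AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.

[Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014. Full version: arXiv:1311.3158.

[CL23] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.

[CLPS24] K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. arXiv:2407.04945.

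[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[FS17] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017. arXiv:1706.05069.

[FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[HW98] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning 32, 1998.

[KMS21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[LT24] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396.

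[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[RR10] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010. arXiv:0911.1813.

[SS25] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.

[TC26] Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.

[Ull15] J. Ullman. Private multiplicative weights beyond linear queries. PODS 2015.
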